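# Predictive State by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Littman, Sutton and Singh that an environment with an $n$-state POMDP model has a linear predictive state representation with at most $n$ tests. The proof is one paragraph long and repeats a single step: solve the equation of a test for a hidden variable, and substitute. It needs no belief states, linear independence, dimension or rank, and it quotes no theorem. The same step also recovers the polynomial-time construction and the bound on test length that came with the original proof.

---

A partially observable Markov decision process (POMDP) describes an environment through hidden states. A predictive state representation (PSR) describes it through the probabilities that certain experiments, called *tests*, will succeed. Littman, Sutton and Singh (2001) proved that the second description never needs more tests than the first has states. The proofs we know all obtain this bound indirectly. They attach a vector to each test, select a maximal independent family, and appeal to the theory of dimension to limit its size.

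The bound has a more direct explanation: *each test can be paid for with one hidden state.* The probability of a test is a linear expression in $n$ hidden variables, one for each state. If a hidden variable occurs in such an expression, we can solve for it and use the test in its place. If it occurs in none, we can do without it.

The float/reset problem of Littman et al. illustrates the trade. Five states lie on a line, numbered 1 to 5. The action f moves to either neighbor with equal probability, staying put if the move would leave the line, and shows 0. The action r moves to state 1, showing 1 if the system was already there and 0 otherwise. If $x_i$ is the weight of state $i$, then the test r1 has weight $z_0=x_1$, and the test f0r1 has weight $z_1=(x_1+x_2)/2$. We may therefore write $z_0$ for $x_1$ and $2z_1-z_0$ for $x_2$ in every prediction. Two states have been traded for two tests.

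The original proof uses a search for independent tests, a lemma showing that the search misses nothing, and a calculation with a pseudoinverse. The simplest earlier proof we know, and the closest to ours, is that of Singh, James and Rudary (2004). They factor the infinite matrix of all predictions through the belief states, bound its rank, and choose a basis of its columns. Zhan et al. (2022) argue in the same way, and Baisero and Amato (2021) summarize a version that chooses the basis in $\mathbb{R}^n$. Even-Dar, Kakade and Mansour (2005) derive the theorem from the Hankel-rank theorem for multiplicity automata.

Our substitution step is classical. It is the step of Gaussian elimination and of the exchange argument of Steinitz (1913). What we contribute is the observation that this step, applied to the predictions themselves, proves the whole theorem, so that the other parts of the earlier proofs can be dropped.

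## 1 Linear Predictive State Representations

Let $\mathcal A$ and $\mathcal O$ be discrete sets of actions and observations, and let $\Sigma=\mathcal A\times\mathcal O$. *Tests* and *histories* are finite strings over $\Sigma$, and $\varepsilon$ is the null string. An *environment* assigns to each string $t=a_1o_1\cdots a_\ell o_\ell$ the probability $P(t)$ of seeing its observations when its actions are executed from the start. Whenever $P(h)>0$, the *prediction* for $t$ after $h$ is $P(t|h)=P(ht)/P(h)$.

An $n$-state POMDP has an initial distribution $b_0$, written as a row, and an $n\times n$ matrix $G_{ao}$ for each pair $ao$. Entry $(i,j)$ of this matrix is the probability that action $a$, taken in state $i$, leads to state $j$ and observation $o$.[1] Let $G_t$ be the product of these matrices along $t$, with $G_\varepsilon=I$, and let $\mathbf 1$ be a column of ones. The POMDP is a *model* of the environment if

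$$P(t)=b_0G_t\mathbf 1\quad\text{for all } t. \tag{1}$$

Tests $t_1,\dots,t_q$, with prediction vector $p(h)=[P(t_1|h),\dots,P(t_q|h)]$, form a *linear PSR* if every test $t$ has a row vector $m_t$ such that

$$P(t|h)=p(h)\,m_t^T\quad\text{for all } h \text{ with } P(h)>0. \tag{2}$$

By the definition of a prediction, such a representation can be updated after each pair $\sigma\in\Sigma$ that occurs:

$$p_j(h\sigma)=\frac{P(\sigma t_j|h)}{P(\sigma|h)}=\frac{p(h)\,m_{\sigma t_j}^T}{p(h)\,m_\sigma^T}. \tag{3}$$

**Theorem 1** (Littman, Sutton & Singh, 2001) *If an environment has a finite POMDP model, and $n$ is the least number of states in such a model, then it has a linear PSR with at most $n$ tests.*

## 2 Proof of Theorem 1: Trading States for Tests

We first prove the theorem, then finish the example, and lastly show how to carry out the substitutions efficiently.

**Proof:** Take an $n$-state model and put $x(h)=b_0G_h$.[2] By Equation 1, $P(ht)=x(h)G_t\mathbf 1$, so each test $t$ comes with an equation

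$$P(ht)=c_1(t)\,x_1(h)+\cdots+c_n(t)\,x_n(h)\quad\text{for all } h. \tag{4}$$

We remove the *hidden variables* $x_1,\dots,x_n$ from these equations in turn. If $x_i$ has coefficient zero in every current equation, erase it. Otherwise, pick a test $t_i$ whose current equation gives $x_i$ a nonzero coefficient, solve that equation for $x_i(h)$, and substitute into every right-hand side. This replaces the variable $x_i(h)$ by the one new variable $P(ht_i)$, and the equations remain linear, with coefficients independent of $h$. After $n$ steps, each $P(ht)$ is a fixed linear combination of the at most $n$ quantities $P(ht_i)$. Dividing by $P(h)$ gives Equation 2.[3] $\square$

This is the entire proof of Theorem 1. It relies on nothing below.

In the float/reset problem, write $z_k=P(h\,(\mathtt{f0})^k\mathtt{r1})$. Following the random walk for $k$ steps gives the equations on the left. Solving them from top to bottom gives the substitutions on the right.

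$$
\begin{aligned}
z_0&=x_1, & x_1&=z_0,\\
2z_1&=x_1+x_2, & x_2&=2z_1-z_0,\\
4z_2&=2x_1+x_2+x_3, & x_3&=4z_2-2z_1-z_0,\\
8z_3&=3x_1+3x_2+x_3+x_4, & x_4&=8z_3-4z_2-4z_1+z_0,\\
16z_4&=6x_1+4x_2+4x_3+x_4+x_5,\qquad & x_5&=16z_4-8z_3-12z_2+4z_1+z_0.
\end{aligned}
$$

These five tests thus form a linear PSR. For instance, $32z_5=10x_1+10x_2+5x_3+5x_4+2x_5$ becomes

$$z_5=\tfrac1{16}z_0-\tfrac1{16}z_1-\tfrac34z_2+\tfrac34z_3+z_4,$$

which has the coefficients reported by Singh et al. (2004).

The original proof gives two facts beyond the statement of Theorem 1: the tests can be short, and they can be found in polynomial time. Both follow if we make the same trades using only one-step extensions of tests already chosen, as in the search of Littman et al.

**Proposition 1** *Suppose $\Sigma$ is finite. From an $n$-state model one can compute, in $O(|\Sigma|n^3)$ arithmetic operations, a linear PSR with at most $n$ tests, each of length at most $n$, together with $p(\varepsilon)$ and the vectors $m_\sigma$ and $m_{\sigma t_j}$ of Equation 3.*

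**Proof:** We maintain a row $y(h)$ of $n$ variables, each either a hidden variable $x_i(h)$ or a test variable $P(ht)$. We store the value $y(\varepsilon)$ and, for each $\sigma\in\Sigma$, identities

$$P(h\sigma)=y(h)v_\sigma,\qquad y(h\sigma)=y(h)N_\sigma\qquad\text{for all } h. \tag{5}$$

Initially $y=x$, $v_\sigma=G_\sigma\mathbf 1$ and $N_\sigma=G_\sigma$. If $y_j(h)$ is a test variable $P(ht)$, then component $j$ of the second identity is an equation for $P(h\sigma t)$. Call these components, together with the equations for $P(h\sigma)$, the *test equations*.

While some test equation gives a hidden variable $y_i$ a nonzero coefficient, trade $y_i$ for the left side of that equation. Explicitly, let $c$ be the equation's column of coefficients. The new row is $y'=yE$, where $E$ is the identity matrix with column $i$ replaced by $c$. Solving for $y_i$ gives $y=y'F$, where $F$ is the identity except in column $i$, which has $1/c_i$ in row $i$ and $-c_k/c_i$ in each row $k\ne i$. Equation 5 then holds for $y'$ with $Fv_\sigma$ and $FN_\sigma E$.

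Each trade uses up a hidden variable, so there are at most $n$ trades. Each costs $O(|\Sigma|n^2)$ operations, since $E$ and $F$ differ from the identity in one column.[4] The $k$th test chosen extends $\varepsilon$ or an earlier test by one pair, so its length is at most $k$.

When the loop stops, the test equations involve only the row $z(h)$ of test variables. They read $P(h\sigma)=z(h)\bar v_\sigma$ and $z(h\sigma)=z(h)\bar N_\sigma$, where the bar denotes restriction to the test coordinates. Hence

$$P(h\sigma_1\cdots\sigma_\ell)=z(h)\bar N_{\sigma_1}\cdots\bar N_{\sigma_{\ell-1}}\bar v_{\sigma_\ell}\qquad(\ell\ge1).$$

For the null test, $P(h)=z(h)\sum_o\bar v_{ao}$ for any fixed action $a$. Dividing by $P(h)$ gives Equation 2. Finally, $p(\varepsilon)=z(\varepsilon)$, $m_\sigma^T=\bar v_\sigma$, and $m_{\sigma t_j}^T$ may be taken to be column $j$ of $\bar N_\sigma$. $\square$

The cubic cost is already known for weighted automata (see Kiefer, 2020). Changing one coordinate at a time is also a familiar way to reduce a linear system, as in Danilevsky's method for the companion form and the minimal realization algorithm of Rosenbrock (1970).

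## 3 Conclusion

We have proved Theorem 1 by replacing hidden variables with tests, one for one. We close by stating in what sense this is simpler than the rank argument.

**Fewer steps.** Both arguments begin by splitting a probability over the hidden state, as in Equation 4. The rank argument then bounds the size of independent families, selects a maximal one, shows that it spans, and carries the result between the hidden states and the predictions. Here one substitution selects a test, computes the new coefficients, and accounts for that test in the bound. Independence of the chosen tests is never defined or checked.

**Nothing quoted.** In the rank argument, the number $n$ comes from the theorem that any $n+1$ vectors in $\mathbb R^n$ are dependent. A reader who takes that theorem and its consequences as given can also state the rank argument in a few lines. But that theorem is ordinarily proved by elimination or exchange. Written out in full, the rank argument consists of such an elimination followed by the further steps above, whereas the present proof consists of the elimination alone.

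**One idea for existence and construction.** A basis of the columns of an infinite matrix must still be found by a separate algorithm. The substitution that proves Theorem 1 is also the step of the algorithm in Proposition 1, and the equations left when it stops are the parameters of the PSR.

## Footnotes

[1] In the notation of Littman et al., $G_{ao}=T^aO^{a,o}$. The form used here also lets the observation depend on the state being left, as it does in float/reset.

[2] These are the forward variables of hidden Markov models (Baum et al., 1970).

[3] The null test need never be chosen. For a fixed action $a$, the coefficients in the equation for $\varepsilon$ are the sums over $o$ of those for $ao$, and substitution preserves this relation. So whenever $\varepsilon$ is eligible, some $ao$ is too.

[4] For rational input, the bit cost is polynomial as well. If $V$ is the product of the matrices $E$ used so far, the stored data are $b_0V$, $V^{-1}G_\sigma\mathbf 1$ and $V^{-1}G_\sigma V$. By induction, the column of $V$ for a hidden variable is a unit vector, and the column for a test $t$ is $G_t\mathbf 1$, with $t$ of length at most $n$. Cramer's rule then bounds the bit lengths.
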